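# Multiscale Kernel Methods for Nonparametric Mixed-Effects Models with Informative Visit Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In longitudinal studies, the times at which a subject is seen often depend on that subject's response curve. We consider the nonparametric mixed-effects model $y_{ij}=\eta(t_{ij})+v_i(t_{ij})+\varepsilon_{ij}$ with $m$ subjects and at least $n$ visits per subject. The visit times of subject $i$ are drawn independently from an unknown density $f_i$, which is bounded away from zero and may depend on $v_i$. We assume that the individual curves are Hölder continuous, that $f_i$ has smoothness $\beta$, and that the mean curve given $f_i$ and the number of visits has smoothness $s\le\beta+1$. We construct an estimator of $\eta(t)$ for which bias, variance and normality results like those of Park and Wu (2006) hold in this larger model, provided that $n$ grows faster than an explicit threshold. When $\beta<s$ and $n\ge m^\nu$ for a fixed $\nu>0$, we show that the pointwise minimax mean squared error is of exact order

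$$\max_{q\ge0}\,(mn^q)^{-2s/(2s+D_q)},\qquad D_0=0,\quad D_q=\frac{qs-\beta}{s+(q-2)\beta}\ \ (q\ge1).$$

The usual dense and sparse rates are thus the first two of infinitely many regimes. The usual rates remain attainable if and only if $n\gtrsim m^{(s-\beta)/(2s^2+\beta)}$ when $\beta<s$, and if and only if $n\gtrsim(\log m)^{1+1/s}$ when $\beta=s$.

**Key Words:** Longitudinal Data; Informative Visit Times; Nonparametric Mixed-Effects Model; Minimax Rate; Phase Transition; U-Statistic.

## 1 Introduction

Many longitudinal data sets come from routine care rather than from a fixed protocol. A patient whose CD4 count falls during some period, for example, tends to be examined more often during that period. The measurements available at a given time then represent a selected part of the population, and smoothing them does not recover the population mean.

We study this problem in the nonparametric mixed-effects model (Shi, Weiss and Taylor, 1996; Wu and Zhang, 2002)

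$$y_{ij}=\eta(t_{ij})+v_i(t_{ij})+\varepsilon_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n_i. \tag{1.1}$$

Here $\eta$ is the population mean, $v_i$ is a centered random curve with covariance $\gamma$, and the errors have variance function $\sigma^2$. We write $\varphi_i=\eta+v_i$ and suppose that $n_i\ge n$.

Park and Wu (2006) derived the bias, variance and limiting normal distribution of a local likelihood estimator of $\eta(t)$, separately for bounded and diverging $n_i$. Li and Hsing (2010), Kim and Zhao (2013) and Zhang and Wang (2016) treated sparse and dense sampling together. Cai and Yuan (2011) showed that, for smoothness $s$ and integrated squared error, the optimal rate is

$$R_0(m,n)=m^{-1}+(mn)^{-2s/(2s+1)}. \tag{1.2}$$

Gupta and Sriperumbudur (2026) recently examined unequal $n_i$. In all this work the visit times are independent of the random curves.

Dependence has mostly been handled by modelling it. Lin, Scharfstein and Rosenheck (2004) and Sang, Kong and Yang (2022) weight by an intensity that is determined by observed history. Weaver, Xiao and Lu (2023) use shared random effect models, and Xu et al. (2022) use a joint model for marks and points. Without such a model, Chernozhukov et al. (2013) showed that average effects of discrete regressors in panels have identified sets that can shrink exponentially with panel length. Chernozhukov et al. (2026) estimate average effects through subject-level ridge regressions.

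In this article each subject has its own visit density, and its dependence on the curve is restricted only by positivity and smoothness conditions. We obtain a single normal limit theorem that allows $nh$, where $h$ is the bandwidth, to tend to zero, to a constant or to infinity. It requires $n$ to grow faster than a threshold, and a lower bound shows that the order of this threshold is right at the optimal bandwidth. Our main minimax result concerns visit densities that are less smooth than the mean curves, by at most one derivative. When $n$ is at least a power of $m$, we determine the risk up to constants and find infinitely many phase transitions. For equal smoothness we identify the price of informative visits as a factor $\exp\{\Theta((\log m)^{s+1}/n^s)\}$ in the nonparametric term, once $n$ exceeds a multiple of $\log m$.

Several of the tools are borrowed. Truncated multiresolution U-statistics for problems with an unknown design density are due to Robins et al. (2008), and truncation by total resolution goes back to Smolyak (1963). Unbiased estimation of a polynomial approximation, paired with a moment-matching lower bound, follows Lepski, Nemirovski and Spokoiny (1999). Aronow and Lopatto (2026) use moment matching over design densities in a different problem, variance estimation from one sample.

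Section 2 constructs the estimator, and Section 3 specifies its tuning. Section 4 states the theorems. Section 5 discusses limitations. Complete proofs are in the Appendix.

## 2 Methods of Estimation: Multiscale Approach

The time interval is $[0,1]$, and $t\in(0,1)$ is fixed. Let $K$ be a kernel and $K_h(x)=K(x/h)/h$. The smoothness indices $s$ and $\beta$ are defined in Section 4. Put $\tau=\min(1,\beta/s)$ and $\rho=1-\tau$.

### 2.1 Bias of Pooled Smoothers

Suppose for the moment that $n_i=n$ and $K\ge0$, and write $K_{ij}=K_h(t_{ij}-t)$. With fixed working variances, the local constant estimator of Park and Wu is the ratio of

$$\sum_i\Big\{\sum_jK_{ij}y_{ij}-c_n\Big(\sum_jK_{ij}^{1/2}\Big)\Big(\sum_jK_{ij}^{1/2}y_{ij}\Big)\Big\},\qquad 0\le c_n\le 1/n,$$

to the same expression with every $y_{ij}$ replaced by 1. The terms containing $c_n$ have expected absolute value $O(1+nh)$ per subject. Hence, if $m,n,mnh\to\infty$ and $h\to0$, the estimator has the same limit in probability as the pooled kernel smoother, namely

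$$\eta(t)+\frac{\mathrm{cov}\{v_i(t),f_i(t)\}}{Ef_i(t)}.$$

To remove this bias one must divide by each subject's own density. This cannot be done directly when $nh$ is small, since most subjects then have no visit within distance $h$ of $t$.

### 2.2 Multiscale Expansion of the Local Ratio

Take a second bandwidth $b=2^Lh\le\min(t,1-t)$, with $L\ge1$ an integer, and put $h_l=b2^{-l}$. Let $M_i$ be the number of visits of subject $i$ in the window $[t-b,t+b]$. Given $(n_i,\varphi_i,f_i,M_i)$, these visits are iid. Write $(x,y)$ for one of them, where $x=(t_{ij}-t)/b$, and write $E_0$ for the conditional expectation.

Let $\kappa_{-1}=1$ and $\kappa_l(x)=2^{l+1}K(2^lx)$ for $l\ge0$. Define

$$F_l=E_0\kappa_l(x),\qquad G_l=E_0\{y\kappa_l(x)\},\qquad d_l=F_{l-1}-F_l\ \ (l\ge0),\qquad e_l=G_l-G_{l-1}\ \ (l\ge1).$$

We call $l$ the *level* of these quantities. For $l\ge0$, $F_l$ and $G_l$ are the kernel averages of $f_i$ and $\varphi_if_i$ at bandwidth $h_l$, divided by the average of $f_i$ over the window. So $G_L/F_L$ approximates $\varphi_i(t)$. Telescoping gives

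$$\frac{G_L}{F_L}=\frac{G_0}{F_0}+\sum_{l=1}^L\frac{N_{l,l-1}}{F_lF_{l-1}},\qquad N_{l,r}=e_lF_r+G_rd_l. \tag{2.1}$$

Since $F_l=1-d_0-\dots-d_l$, for small $b$ we have

$$\frac1{F_0}=\sum_{j\ge0}d_0^{\,j},\qquad \frac1{F_lF_{l-1}}=\sum_{\mathbf k}c_l(\mathbf k)\,d_{\mathbf k}. \tag{2.2}$$

Here $\mathbf k=(k_1,\dots,k_j)$ runs over sequences in $\{0,\dots,l\}$ of every length $j\ge0$, and $d_{\mathbf k}=d_{k_1}\cdots d_{k_j}$. The coefficient $c_l(\mathbf k)\le j+1$ is the number of $a\in\{0,\dots,j\}$ such that $k_{a+1},\dots,k_j$ are all smaller than $l$. We write $|\mathbf k|=\sum_a k_a$.

### 2.3 Truncation and Unbiased Estimation

Products of several high-level factors are small but costly to estimate. For constants $Q$ and $\theta\in[0,\tau/2]$, define

$$\lambda(l,\mathbf k)=L+\theta\min_{a\in\{0,\dots,Q\}}\Big|l-\frac{L}{1+a\tau}\Big|-\sum_{a=1}^j\big\{\tau k_a-\theta\min(k_a,l-k_a)\big\}. \tag{2.3}$$

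Let $J=\lceil2s\log_2(1/h)\rceil$. We *retain* $(l,\mathbf k)$ if $j\le J$ and $l\le\lambda(l,\mathbf k)$. The empty sequence is always retained. For a retained pair, put

$$r(l,\mathbf k)=\min\{l-1,\ \lceil\lambda(l,\mathbf k)-\tau l\rceil\}.$$

Our approximation to (2.1) is the polynomial

$$\Theta_i=G_0\sum_{j=0}^Jd_0^{\,j}+\sum_{(l,\mathbf k)\ \mathrm{retained}}c_l(\mathbf k)\,N_{l,r(l,\mathbf k)}\,d_{\mathbf k}. \tag{2.4}$$

The two terms of $N_{l,r}$ are truncated together because they cancel when $\varphi_i$ is constant. The terms involving $\theta$ in (2.3) prevent logarithmic losses.

Each monomial in (2.4) has at most $J+2$ factors, and each factor is the $E_0$-mean of a known function of one visit. Evaluate these functions at distinct visits in the window, and average over all assignments of distinct visits to the factors. Call the resulting U-statistic $Z_i$, and set $Z_i=0$ if $M_i<J+2$. The estimator and its variance estimator are

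$$\hat\eta(t)=\frac1m\sum_{i=1}^mZ_i,\qquad \hat V=\frac1{m^2}\sum_{i=1}^m\{Z_i-\hat\eta(t)\}^2. \tag{2.5}$$

## 3 Choice of Bandwidths and Truncation Constants

For the limit theory we require

$$b\to0,\qquad \frac{nb}{\log(1/h)}\to\infty,\qquad
\begin{cases}b^s\log(1/h)\to0&\text{if }\beta=s,\\ nbh^{\rho}\to\infty&\text{if }\beta<s.\end{cases} \tag{3.1}$$

Given $h\to0$, such a $b$ exists whenever $n$ grows faster than

$$\log(1/h)\ \ (\beta>s),\qquad \{\log(1/h)\}^{1+1/s}\ \ (\beta=s),\qquad h^{-\rho}\ \ (\beta<s). \tag{3.2}$$

In particular, it exists whenever $nh\to\infty$.

If $\beta\ge s$, we take $\theta=0$, and $Q$ plays no role. If $\beta<s$, we shall always have $nb\ge h^{-\nu'}$ for a fixed $\nu'\in(0,1]$; under (3.1) we may take $\nu'=\rho$. We then set $Q=\lceil(24/\tau+4s)/\nu'\rceil$ and take $\theta>0$ small enough for Lemma A.2. This choice depends only on $Q$ and $\tau$.

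## 4 Large Sample Theory

For $a>0$, let $p$ be the largest integer smaller than $a$, and put

$$\|g\|_a=\max_{k\le p}\|g^{(k)}\|_\infty+\sup_{x\ne x'}\frac{|g^{(p)}(x)-g^{(p)}(x')|}{|x-x'|^{a-p}}.$$

Fix $B>1$ and positive numbers $s,\beta,\alpha$ with $s\le\beta+1$ and $\alpha\le\min(1,s,\beta)$. We use the following assumptions.

**a.** Subjects are independent, and the pairs $(\varphi_i,f_i)$ have a common law with $E\varphi_i=\eta$. The counts $n_i\ge n$ may be random and may depend on $(\varphi_i,f_i)$. Given $(n_i,\varphi_i,f_i)$, the pairs $(t_{ij},\varepsilon_{ij})$ are iid and $t_{ij}$ has density $f_i$.

**b.** Almost surely, $f_i\ge1/B$ and $\|f_i\|_\beta\le B$.

**c.** The curve $\mu_i=E(\varphi_i\mid n_i,f_i)$ satisfies $E\|\mu_i\|_s\le B$.

**d.** $E\|\varphi_i\|_\alpha^2\le B^2$.

**e.** Given $(n_i,\varphi_i,f_i,t_{ij})$, the error $\varepsilon_{ij}$ has mean zero and variance $\sigma^2(t_{ij})\le B^2$.

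**f.** $K$ is bounded and supported in $[-1,1]$, $\int K=1$, and $\int x^kK(x)dx=0$ for integers $1\le k<\max(s,\beta)$.

**g.** The law of $(\varphi_i,f_i)$ and the function $\sigma^2$ do not change with $m$. Also $\gamma(t,t)>0$, $\sigma^2$ is positive and continuous at $t$, and the conditional third absolute moments of the errors are uniformly bounded.

**h.** $m\to\infty$, $h\to0$, $mnh\to\infty$, the tuning follows Section 3, and $m^{-1}\sum_iE(n/n_i)$ is bounded away from zero.

The setting of Park and Wu, with independent errors and with their regularity conditions holding throughout the interval, is the special case $f_i=f$, $\mu_i=\eta$, $s=\beta=2$, $\alpha=1/2$. As they do, we write $B_{(a,k)}(K)=\int K^a(x)x^kdx$. Define

$$\mathcal B_h(t)=E\left\{\frac{\int K_h(x-t)\varphi_i(x)f_i(x)dx}{\int K_h(x-t)f_i(x)dx}\right\}-\eta(t),$$

$$V_m=\frac{\gamma(t,t)}m+\frac{\sigma^2(t)B_{(2,0)}(K)}{m^2h}\sum_{i=1}^mE\frac1{n_if_i(t)}.$$

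**Theorem 4.1** *Suppose that assumptions* **a–h** *hold.*

*(i) The bias of $\hat\eta(t)$ is $\mathcal B_h(t)+o(h^s)$, where $\mathcal B_h(t)=O(h^s)$. Its variance is $V_m\{1+o(1)\}$.*

*(ii) $\hat V/V_m\to1$ in probability, and*

$$V_m^{-1/2}\{\hat\eta(t)-E\hat\eta(t)\}\to N(0,1)\quad\text{in distribution.}$$

*(iii) Let $\hat\eta_{h'}(x)$ be the estimator at $x$ with bandwidths $h'$ and $b$. For some sequence $h'=o(h)$, parts (i) and (ii) also hold for $\int K_h(x-t)\hat\eta_{h'}(x)dx$. Here the $Z_i$ are smoothed in the same way, and $\mathcal B_h(t)$ is replaced by $\int K_h(x-t)\eta(x)dx-\eta(t)$.*

If $s=\beta=2$ and $\eta''$ is continuous, Taylor expansion gives

$$\mathcal B_h(t)=\frac{h^2}2B_{(1,2)}(K)\Big[\eta''(t)+2E\frac{\mu_i'(t)f_i'(t)}{f_i(t)}\Big]+o(h^2).$$

For a common density this is the local constant bias of Park and Wu. Part (iii) gives their local linear bias. When $nh\to\infty$, the variance is their $\gamma(t,t)/m$. When $nh\to0$, $n_i=n$ and $f_i=f$, it has the form of their sparse variance, with $\sigma^2(t)$ in place of the larger $\gamma(t,t)+\sigma^2(t)$.

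We next ask what any estimator can achieve. Let

$$R(m,n)=\inf_{\tilde\eta}\ \sup\ E\{\tilde\eta-\eta(t)\}^2,$$

where the supremum is over all distributions satisfying **a–e**. For $\beta<s$, define $D_0=0$ and

$$D_q=\frac{qs-\beta}{s+(q-2)\beta}=1+\frac{(q-1)\rho}{1+(q-2)\tau},\qquad q\ge1.$$

**Theorem 4.2** *Let $s\le\beta+1$ and $m\ge2$. The following bounds hold with positive constants that do not depend on $m$ or $n$.*

*(i) If $\beta<s$, then for each fixed $\nu>0$ and all $n\ge m^\nu$,*

$$R(m,n)\asymp\max_{q\ge0}\ (mn^q)^{-2s/(2s+D_q)}. \tag{4.1}$$

*(ii) If $\beta=s$ and $n\ge C_0\log m$, then*

$$c\Big\{\frac1m+(mn)^{-\frac{2s}{2s+1}}e^{c(\log m)^{s+1}/n^s}\Big\}\le R(m,n)\le C\Big\{\frac1m+(mn)^{-\frac{2s}{2s+1}}e^{C(\log m)^{s+1}/n^s}\Big\}.$$

*(iii) If $\beta>s$ and $n\ge C_0\log m$, then $R(m,n)\asymp R_0(m,n)$.*

*(iv) In all cases, $R(m,n)\ge ce^{-Cn}$ for every $n\ge1$.*

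*For large $m$, the upper bounds are attained by (2.5) with suitable tuning. The lower bounds hold already for $n_i=n$ and independent standard normal errors.*

Every term of (4.1) governs some range of $n$. The increments $I_q=D_{q+1}-D_q$ are

$$I_0=1,\qquad I_q=\frac{(s-\beta)^2}{\{s+(q-2)\beta\}\{s+(q-1)\beta\}}\quad(q\ge1). \tag{4.2}$$

They decrease strictly to zero, so $D_q-qI_q$ increases. Term $q+1$ exceeds term $q$ exactly when $n<m^{\nu_q}$, where $\nu_q=I_q/(2s+D_q-qI_q)$. The $\nu_q$ therefore decrease strictly to zero, and term $q\ge1$ is the largest for $m^{\nu_q}\le n\le m^{\nu_{q-1}}$. The first two transition points are

$$\nu_0=\frac1{2s},\qquad \nu_1=\frac{s-\beta}{2s^2+\beta}.$$

For example, $s=2$ and Lipschitz visit densities give the following regimes.

| Visits per subject | Order of $R(m,n)$ |
|---|---|
| $n\ge m^{1/4}$ | $m^{-1}$ |
| $m^{1/9}\le n\le m^{1/4}$ | $(mn)^{-4/5}$ |
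| $m^{1/31}\le n\le m^{1/9}$ | $(mn^2)^{-8/11}$ |
| $m^{1/65}\le n\le m^{1/31}$ | $(mn^3)^{-12/17}$ |

**Corollary 4.3** *Let $s\le\beta+1$, $m\to\infty$ and $n=n(m)$.*

*(i) If $\beta<s$, then $R=O(R_0)$ if and only if $\liminf n/m^{(s-\beta)/(2s^2+\beta)}>0$.*

*(ii) If $\beta=s$, then $R=O(R_0)$ if and only if $\liminf n/(\log m)^{1+1/s}>0$.*

*(iii) If $\beta>s$, then $R=O(R_0)$ holds for $n\ge C\log m$ and fails for $n\le c\log m$.*

At $h=(mn)^{-1/(2s+1)}$, requirement (3.2) says precisely that $n$ grows faster than these thresholds. Under the second-order smoothness used by Park and Wu, the threshold is $(\log m)^{3/2}$. Theorem 4.2(iv) shows that their results for bounded $n_i$ cannot be extended to this model by any estimator.

## 5 Concluding Remarks

Under assumptions **a–h**, normal inference for the population mean needs neither noninformative visits nor a model for the visit process. The number of visits needed to keep the classical rate depends sharply on the smoothness of the visit densities.

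Our upper bounds require $s\le\beta+1$. The lower bounds do not, but we have not shown that they are sharp beyond this range. The constants in (4.1) depend on $\nu$, and the two exponential constants in Theorem 4.2(ii) are not matched. The tuning uses $s$ and $\beta$. We have not studied adaptation, numerical performance or estimation of the individual curves.

## Appendix

Constants $c,C$ do not depend on $m,n,h,b$ or on the distribution in the class. We assume throughout that $b\le b_0$ for a small constant $b_0$, and that $h$ is sufficiently small. Put $\Lambda=\log(1/h)$ and $\Phi=1+\|\varphi_i\|_\alpha$. Assumptions **b**, **d**, **f** and Taylor expansion give

$$|d_0|\le Cb^\alpha,\quad |G_0-\varphi_i(t)|\le C\Phi b^\alpha,\quad |d_l|\le Ch_l^\beta,\quad |e_l|\le C\Phi h_l^\alpha\quad(l\ge1). \tag{A.1}$$

Consequently $\sum_l|d_l|\le Cb^\alpha$, the series (2.2) converge absolutely, and $|\Theta_i-\varphi_i(t)|\le C\Phi b^\alpha$. The bounds in Lemmas A.1–A.3 are uniform for $t$ in compact subsets of $(0,1)$.

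**Lemma A.1** *Let $\delta=Lb^s$ if $\beta=s$, and $\delta=b^\alpha$ otherwise. If $nb/\Lambda$ exceeds a sufficiently large constant, then*

$$|\mathcal B_h(t)|\le Ch^s,\qquad |EZ_i-\eta(t)-\mathcal B_h(t)|\le Ch^s(\delta e^{C\delta}+h^s).$$

**Proof.** Chernoff's inequality gives

$$P(M_i<nb/B\mid n_i,\varphi_i,f_i)\le e^{-cnb}. \tag{A.2}$$

Since $E_0Z_i=\Theta_i$ when $M_i\ge J+2$, it follows that $|EZ_i-E\Theta_i|\le Ch^{2s}$.

Both $\Theta_i$ and $G_L/F_L$ are linear in $\varphi_i$. Conditioning on $(n_i,f_i)$ therefore replaces $\varphi_i$ by $\mu_i$. By **c** and homogeneity, it suffices to bound the errors when $\|\mu_i\|_s=1$.

Put $U_l=G_l-\mu_i(t)F_l$. The function $\{\mu_i(x)-\mu_i(t)\}f_i(x)$ equals a polynomial in $x-t$ without constant term, plus $O(|x-t|^s+|x-t|^{\beta+1})$. Since $s\le\beta+1$, assumption **f** gives $|U_l|\le Ch_l^s$. This proves the bound on $\mathcal B_h$.

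Next, $N_{l,r}=(U_l-U_{l-1})F_r+d_lU_r$. Hence, for $0\le r<l$,

$$|N_{l,l-1}|\le Ch_l^s,\qquad |N_{l,r}-N_{l,l-1}|\le C(h_l^sh_r^\beta+h_l^\beta h_r^s). \tag{A.3}$$

Sequences longer than $J$ contribute $O(2^{-J})=O(h^{2s})$ to $\Theta_i-G_L/F_L$. The remaining error comes from discarded pairs with $l>\lambda$, and from retained pairs with $r=\lceil\lambda-\tau l\rceil<l-1$.

*Case $\beta<s$.* By (A.3), a discarded pair contributes at most $C(j+1)|d_{\mathbf k}|b^s2^{-s\lambda}$, and it has $j\ge1$. A retained pair contributes at most $b^\beta$ times this quantity. Moreover,

$$\sum_{k=0}^l|d_k|\,2^{s\{\tau k-\theta\min(k,l-k)\}}\le Cb^\alpha,\qquad \sum_{l=1}^L2^{-s\theta\min_a|l-L/(1+a\tau)|}\le C.$$

Summing over $\mathbf k$ and then over $l$ gives the bound $Ch^sb^\alpha$.

*Case $\beta\ge s$.* Now $\lambda=L-|\mathbf k|$. Put $P_a=2^{sa}\sum_{|\mathbf k|=a}2^j|d_{\mathbf k}|$, where the entries of $\mathbf k$ are unrestricted. Then

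$$\sum_{a\ge0}P_az^a=\Big(1-2\sum_{k\ge0}|d_k|2^{sk}z^k\Big)^{-1}.$$

By (A.3), the discarded pairs contribute at most

$$C\sum_{l=1}^Lh_l^s\sum_{a>L-l}2^{-sa}P_a\le Ch^s\sum_{a\ge1}P_a2^{-s(a-L)_+}.$$

For the retained pairs in question, $r=L-l-a$ with $a=|\mathbf k|$. They contribute at most

$$Ch^sb^s\sum_{a\le L}P_a\sum_{l=1}^{L-a}\big(h_l^{\beta-s}+h_{L-l-a}^{\beta-s}\big)\le Ch^s\delta\sum_{a\le L}P_a.$$

We have $P_0\le2$. If $\beta>s$, taking $z=1$ gives $\sum_{a\ge1}P_a\le Cb^\beta$. If $\beta=s$, the generating function is dominated coefficientwise by $2\{1-Cb^sz/(1-z)\}^{-1}$, so that $P_a\le Cb^s(1+Cb^s)^a$ for $a\ge1$. In both cases the two contributions are at most $Ch^s\delta e^{C\delta}$. ∎

Let $\mathcal P_q$ be the set of ordered $q$-tuples of levels obtained by choosing $q$ distinct factors from a monomial of (2.4). Put $W_q=\sum_{\mathbf p\in\mathcal P_q}2^{|\mathbf p|}$.

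**Lemma A.2** *We have $W_1\le2^{L+1}$ and $W_q\le2^{q+12L/\tau}$. If $\beta\ge s$, then $W_q\le2^{L+1}\binom{L+q-1}{q-1}$. If $\beta<s$ and $\theta$ is small enough, then $W_q\le C2^{D_qL}$ for $2\le q\le Q$.*

**Proof.** All levels are at most $L$, which gives the first bound. Each summand in the last sum of (2.3) is at least $\tau k_a/2$. A retained pair thus has $l+r+|\mathbf k|\le6L/\tau$. At most $2^{q+6L/\tau}$ tuples have a sum this small, which gives the second bound. If $\beta\ge s$, then $l+r+|\mathbf k|\le L$, which gives the third.

Now let $\beta<s$. The monomials $G_0d_0^{\,j}$ supply only the zero tuple. The other tuples are of two kinds.

First suppose that a tuple consists of $l$, $r$ and $j=q-2$ entries $k_1,\dots,k_j$ of $\mathbf k$. Put

$$v=\frac L{1+j\tau}-l,\qquad v'=\sum_{a=1}^j(l-k_a),\qquad X=(1+j\tau)v+\tau v',\qquad Y=|v|+v'.$$

Omitting the other entries of $\mathbf k$ can only increase (2.3). Hence $\lambda\le l+X+\theta Y$, and retention implies $X\ge-\theta Y$. Using $r\le\lambda-\tau l+1$, we obtain

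$$|\mathbf p|\le D_qL+1+\theta Y-\rho\{(j+1)v+v'\}
=D_qL+1+\theta Y-\rho\,\frac{(j+1)X+\rho v'}{1+j\tau}.$$

Here $X\ge|X|-2\theta Y$ and $|X|+v'\ge cY$. For small $\theta$ it follows that $|\mathbf p|\le D_qL+1-cY$. Summing geometric series, first over $r$ and then over $l,k_1,\dots,k_j$, gives $C2^{D_qL}$. The orderings contribute a factor of at most $Q!$.

Every other tuple contains $q-1$ entries of $\mathbf k$. Let $S\le(q-1)l$ be their sum. Its remaining entry is at most $l$, and $l\le\lambda\le(1+q\theta)L-\tau S$. Therefore

$$|\mathbf p|\le(1+q\theta)L\Big\{1+\frac{(q-1)\rho}{1+(q-1)\tau}\Big\}\le(D_q-c)L$$

for small $\theta$. There are at most $(L+1)^q$ such tuples, so they also contribute at most $C2^{D_qL}$. ∎

**Lemma A.3** *Suppose that $nb/\Lambda$ exceeds a sufficiently large constant. If $\beta<s$, suppose also that $nb\ge h^{-\nu'}$, with $Q,\theta$ as in Section 3. Write*

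$$Z_i=\varphi_i(t)+\xi_i+\Delta_i,\qquad \xi_i=\frac1{n_if_i(t)}\sum_{j=1}^{n_i}K_h(t_{ij}-t)\varepsilon_{ij}.$$

*Then*

$$E\Delta_i^2\le C\Big(1+\frac1{nh}\Big)\Big(b^{2\alpha}+\frac\Lambda{nb}\Big)+C\,1_{\{\beta<s\}}\sum_{q=2}^Q\frac{(b/h)^{D_q}}{(nb)^q}. \tag{A.4}$$

**Proof.** Condition on $(n_i,\varphi_i,f_i)$ and on $M=M_i\ge J+2$. Each monomial has exactly one factor involving $y$; write it first. Choose $q$ factors of a monomial and replace them, in order, by their defining functions at $(x_1,y_1),\dots,(x_q,y_q)$. Let $H_q$ be the sum of the results over all choices and all monomials.

By the decomposition of Hoeffding (1948), $Z_i-\Theta_i=\sum_{q=1}^{J+2}Z^{(q)}$, where $Z^{(q)}$ is the U-statistic of $H_q$ centered in every argument. The components are orthogonal. Centering and symmetrization are $L^2$ contractions, so

$$E_0(Z^{(q)})^2\le\binom Mq^{-1}E_0H_q^2.$$

Put $\chi_k(x)=2^k1\{|x|\le2^{1-k}\}$. A replaced factor of level $k$ is bounded by $C\chi_k$, times $|y|$ if it involves the response. We claim that

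$$|H_q|\le C^q(\Phi+|y_1|)\sum_{\mathbf p\in\mathcal P_q}\prod_{a=1}^q\chi_{p_a}(x_a). \tag{A.5}$$

To see this, fix the replaced levels and sum over the others. By (A.1), each unreplaced $d$ or $e$ factor contributes at most $Cb^\alpha$, apart from at most one factor $\Phi$. An unreplaced $F_r$ or $G_r$ is bounded by $C$ or $C\Phi$, and $r$ is determined by $(l,\mathbf k)$. For sequences of length $j$, the coefficient and the choice of positions contribute at most $C4^j$. Finally, $\sum_j4^j(Cb^\alpha)^{(j-q)_+}\le C^q$. This proves (A.5).

We have $E_0\chi_k\chi_{k'}\le C2^{(k+k')/2}2^{-|k-k'|/2}$. By Schur's test, the Gram matrix of the $\chi_k$ is at most $C\,\mathrm{diag}(2^k)$. Taking tensor powers in (A.5) gives

$$E_0(Z^{(q)})^2\le C^q\Phi^2\binom Mq^{-1}W_q. \tag{A.6}$$

Lemma A.2 now shows that $E_0\Delta_i^2\le\Phi^2h^{-C}$. This bound also holds when $M<J+2$. By (A.2), the event $M<nb/B$ contributes at most $Ch^{2s}\le Cb^{2\alpha}$ to (A.4). From now on let $M\ge nb/B$, so that $\binom Mq^{-1}\le\{Bq/(nb)\}^q$.

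*Terms with $q\ge2$.* Recall that $q\le J+2\le C\Lambda$. If $\beta\ge s$, Lemma A.2 bounds (A.6) by $C\Phi^2(nh)^{-1}\{C\Lambda/(nb)\}^{q-1}$, which sums as required. If $\beta<s$, the terms with $q\le Q$ give the last sum in (A.4). The remaining terms total at most

$$\Phi^2h^{-12/\tau}\sum_{q>Q}\{C\Lambda/(nb)\}^q\le C\Phi^2h^{Q\nu'/2-12/\tau}\le C\Phi^2h^{2s}.$$

*The term $q=1$.* The part of $H_1$ with no unreplaced $d$ or $e$ factor is

$$y\kappa_0+G_0(1-\kappa_0)+\sum_{l=1}^L(\kappa_l-\kappa_{l-1})\{yF_{r(l,\emptyset)}-G_{r(l,\emptyset)}\}.$$

Replacing each $F_r$ by 1 and each $G_r$ by $\varphi_i(t)$ turns this into $\varphi_i(t)+\kappa_L\{y-\varphi_i(t)\}$. The replacement error, and all other terms of $H_1$, satisfy (A.5) with an extra factor $Cb^\alpha$. Thus

$$E_0\{H_1-\varphi_i(t)-\kappa_L\varepsilon\}^2\le C\Phi^2b^{2\alpha}2^L.$$

So $Z^{(1)}$ differs from $\tilde\xi=M^{-1}\sum\kappa_L(x_j)\varepsilon_j$ by at most $C\Phi^2b^{2\alpha}/(nh)$ in mean square. Also $E_0\tilde\xi^2\le C/(nh)$ and $\xi_i=\tilde\xi\,M/\{2bn_if_i(t)\}$. Since $M$ is binomial,

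$$E\Big[1-\frac M{2bn_if_i(t)}\Big]^2\le C\Big(b^{2\alpha}+\frac1{nb}\Big).$$

Combining these bounds and using $E\Phi^2\le C$ proves (A.4). ∎

**Proof of Theorem 4.1** Under (3.1) we have $\delta\to0$, so Lemma A.1 gives the bias.

If $\beta<s$, then $D_q\le1+(q-1)\rho$ for $q\ge2$. The $q$th term in (A.4) is therefore at most $(nh)^{-1}(nbh^\rho)^{1-q}$. In all cases,

$$\max_iE\Delta_i^2=o\{1+(nh)^{-1}\},\qquad mV_m\asymp1+(nh)^{-1}. \tag{A.7}$$

The variables $X_i=v_i(t)+\xi_i$ are independent and centered. Their two summands are uncorrelated, and direct calculation gives $\sum_iEX_i^2=m^2V_m\{1+o(1)\}$. The $\Delta_i$ are also independent, so (A.7) gives the variance in (i).

The iid variables $v_i(t)$ satisfy Lindeberg's condition at scale $m\sqrt{V_m}$. Rosenthal's inequality, applied conditionally, gives $E|\xi_i|^3\le C\{(nh)^{-3/2}+(nh)^{-2}\}$. Hence

$$(m^2V_m)^{-3/2}\sum_iE|\xi_i|^3\le C\{m^{-1/2}+(mnh)^{-1/2}\}\to0.$$

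The $X_i$ thus satisfy Lindeberg's condition. This yields the normal limit, and also $\sum_iX_i^2/(m^2V_m)\to1$ in probability. Both $\sum_i\Delta_i^2$ and $m\bar X^2$ are $o_p(m^2V_m)$, so $\hat V/V_m\to1$.

For (iii), first take $h'=\epsilon h$, where $\epsilon$ is a fixed negative power of two. By uniformity in location and Minkowski's inequality, the smoothed remainders satisfy (A.7). A diagonal argument preserves this, and (3.1) for $h'$, when $\epsilon\to0$ slowly enough. Lemma A.1 then gives the stated bias, with error $O(h'^s)=o(h^s)$.

The smoothed leading term is

$$\varphi_i(t)+O(\Phi h^\alpha)+\frac1{n_i}\sum_jw_i(t_{ij})\varepsilon_{ij},\qquad w_i(x')=\int\frac{K_h(x-t)K_{h'}(x'-x)}{f_i(x)}\,dx.$$

Since

$$h\int\{w_i(x)-K_h(x-t)/f_i(t)\}^2dx\le C\big(h^{2\alpha}+\|K*K_\epsilon-K\|_{L^2}^2\big)\to0,$$

the same representation by $\varphi_i(t)+\xi_i$ holds. The preceding argument applies unchanged. ∎

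**Proof of the upper bounds in Theorem 4.2** The zero estimator handles bounded $m$, so let $m$ be large. Lemmas A.1 and A.3 give

$$E\{\hat\eta(t)-\eta(t)\}^2\le Ch^{2s}e^{C\delta}+\frac Cm\Big(1+\frac1{nh}+\max_iE\Delta_i^2\Big). \tag{A.8}$$

For (i), take

$$h=\max_{q\ge0}(mn^q)^{-1/(2s+D_q)} \tag{A.9}$$

and $b\in(b_0/2,b_0]$. Since $D_q\le s/\beta$, we have $h\to0$. Since $h\ge m^{-1/(2s)}$, we have $nb\ge h^{-\nu'}$ with $\nu'=\min(1,s\nu)$. Finally, $n^{-q}h^{-D_q}\le mh^{2s}$ for every $q$, so (A.8) is $O(h^{2s})$.

For (ii) and (iii), $R(m,n)$ is nonincreasing in $n$, so it suffices to treat $n\le m^{1/(2s)}$. Take $h=(mn)^{-1/(2s+1)}\le1/n$, and take $b$ between $C'\Lambda/n$ and $2C'\Lambda/n$ for a large constant $C'$. If $C_0$ is large, then $b\le b_0$. Now $E\Delta_i^2\le C\{1+(nh)^{-1}\}$. Also $\delta\le1$ if $\beta>s$, and $\delta\le C(\log m)^{s+1}/n^s$ if $\beta=s$. Substitution in (A.8) finishes the proof. ∎

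In the rest of the Appendix, $n_i=n$ and the errors are independent standard normal. The letters $L,j,k$ no longer refer to the estimator. We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2): if two admissible one-subject laws have squared Hellinger distance at most $1/m$, then $R(m,n)$ is at least a universal constant times the squared difference of their values of $\eta(t)$.

**Lemma A.4** *Let $(u,g)$ be random functions with $\int u=0$, and put $f=1+u$ and $\phi=g/f$. Suppose that, almost surely, $f$ satisfies* **b** *and $\|\phi\|_s,\|\phi\|_\alpha\le B$. Fix an integer $k_0\ge3$, write $S=\sum_{a=1}^n\phi(x_a)^2$, and define*

$$T=n\sum_{k=0}^{n-1}\binom{n-1}k\big\|E(g\otimes u^{\otimes k})\big\|_{L^2}^2,\qquad T'=E\int_{[0,1]^n}S^{k_0}e^S\prod_{a=1}^nf(x_a)^2\,dx.$$

*If $T+T'\le1/m$, then $R(m,n)\ge c\{E\phi(t)\}^2$, where $c$ depends only on $k_0$.*

**Proof.** Choose an independent $\zeta\in[-1,1]$ with $E\zeta>0$ and $E\zeta^k=0$ for odd $k$ with $1<k<k_0$. Such a law is obtained by adding to the uniform density a small odd polynomial that is orthogonal to those powers but not to the first.

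Under the two hypotheses $\pm$, let $(\varphi_i,f_i)$ equal $(0,1)$ or $(\pm\zeta\phi,f)$, each with probability $1/2$. The two values of $\eta(t)$ differ by $E\zeta\,E\phi(t)$.

Let $p_\pm$ be the one-subject densities relative to uniform times and standard normal responses. Both are at least $1/2$, so the squared Hellinger distance is at most $\|p_+-p_-\|^2$. The Hermite expansion is

$$\exp\Big\{\zeta\sum_ay_a\phi(x_a)-\zeta^2S/2\Big\}=\sum_{k\ge0}\zeta^k\mathcal H_k,$$

where terms of different degrees are orthogonal in $y$ and $E_y\mathcal H_k^2=S^k/k!$. Thus

$$p_+-p_-=\sum_{k\ \mathrm{odd}}E\zeta^k\;E\Big\{\mathcal H_k\prod_af(x_a)\Big\}.$$

By Jensen's inequality, the terms with $k\ge k_0$ have total squared norm at most $T'$. The term $k=1$ is $E\zeta\sum_ay_aE[g(x_a)\prod_{a'\ne a}\{1+u(x_{a'})\}]$. Expanding the product gives orthogonal terms because $\int u=0$. Its squared norm is therefore at most $T$. ∎

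**Proof of the lower bounds in Theorem 4.2** Fix a $C^\infty$ function $\psi$, supported in $\{|x|\le\min(t,1-t)\}$, with $\int\psi=0$ and $\psi=1$ near zero. Write $\psi_a(x)=\psi\{(x-t)/a\}$. Let $A>0$ be a sufficiently small constant.

First take $f_i=1$. Constant curves $\varphi_i\in\{-1,1\}$ with means $\pm A/\sqrt m$ give $R\ge c/m$. Deterministic curves $\pm Aa^s\psi_a$ with $a=(mn)^{-1/(2s+1)}$ give $R\ge ca^{2s}$. Hence

$$R(m,n)\ge cR_0(m,n). \tag{A.10}$$

This proves (iii), and allows us to assume in (i) and (ii) that $m$ is large.

Let $\omega,\omega'$ be independent uniform angles. For integers $j\ge1$ and $p_0,\dots,p_k$,

$$E\Big\{\cos(p_0\omega'+j\omega)\prod_{a=1}^k\cos(p_a\omega'+\omega)\Big\}
=2^{-k}\,\#\Big\{\epsilon\in\{\pm1\}^k:\sum_a\epsilon_a=j,\ \sum_a\epsilon_ap_a=p_0\Big\}. \tag{A.11}$$

This lies in $[0,1]$ and vanishes unless $k-j$ is even and nonnegative. Suppose that $g(t)$ and $u(t)$ are nonnegative combinations of cosines of the first and second kind, respectively, and that $|u(t)|\le1/2$. Then all nonzero terms of $\sum_k(-1)^kE\{g(t)u(t)^k\}$ have the same sign, so

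$$\Big|E\frac{g(t)}{1+u(t)}\Big|\ge E\{g(t)u(t)^j\}. \tag{A.12}$$

*Part (i).* Let $h$ be given by (A.9), with the maximum attained at $q$. Since $\nu_q\to0$, the index $q$ is bounded in terms of $\nu$. By (A.10) we may assume $q\ge2$. Define $a$ by $a^{s+(q-2)\beta}=h^s$, so that $h^{D_q}=a^{q-\tau}$.

Comparing terms $q$ and $q-1$ of (A.9) gives $nh^{I_{q-1}}\le1$. By (4.2), $h^{I_{q-1}}\ge a^\rho$. Hence $na\le na^\rho\le1$. Take

$$u=Aa^\beta\cos(\omega)\,\psi_a,\qquad g=Aa^{s-\beta}\cos\{(q-1)\omega\}\,\psi_{a^\rho}.$$

Then $\|u\|_\beta\le CA$, and $\|g\|_s\le CA$ because $a^{s-\beta}=(a^\rho)^s$. For large $m$, $g$ is constant on the support of $u$. So $g-\phi=gu/(1+u)$ equals $a^s$ times a smooth, compactly supported function of $(x-t)/a$ whose derivatives are $O(A^2)$. Thus $\|\phi\|_s\le CA$, and the pair is admissible. By (A.12),

$$|E\phi(t)|\ge Aa^{s-\beta}(Aa^\beta/2)^{q-1}\ge ch^s.$$

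By (A.11), the terms of $T$ with $k<q-1$ vanish. Therefore

$$T\le CA^2na^{2(s-\beta)+\rho}\sum_{k\ge q-1}\frac{(Cna^{2\beta+1})^k}{k!}\le CA^2n^qh^{2s+D_q}=\frac{CA^2}m.$$

Let $M'$ count the uniform times that fall within $a^\rho$ of $t$. Since $na^\rho\le1$, all its exponential moments are bounded. Moreover, $S\le Ca^{2s\rho}M'\le Cm^{-2s\nu}M'$ and $\prod f^2\le4^{M'}$. Hence $T'\le Cm^{-2s\nu k_0}=o(1/m)$ for a large fixed $k_0$. Lemma A.4 gives $R\ge ch^{2s}$.

*Part (ii).* We may take $C_0\ge1$. Put

$$L_0=\Big\lfloor\frac{\log m}{4s+2}\Big\rfloor\le n,\qquad j=\lfloor c_1L_0^{s+1}/n^s\rfloor,$$

where the small constant $c_1$ is chosen last. If $j=0$, then (A.10) suffices. Otherwise put $w=L_0/j$ and $l_*=\lfloor w/2\rfloor$. Then

$$w\ge1/c_1,\qquad n/j\le w^{1+1/s},\qquad n\le(\log m)^{1+1/s}. \tag{A.13}$$

For an integer $L\ge2L_0$, take

$$u=A\sum_{l=l_*}^{L_0}2^{-ls}\cos(l\omega'+\omega)\,\psi_{2^{-l}},\qquad
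g=A\sum_{l=L-L_0}^L2^{-ls}\cos\{(L-l)\omega'+j\omega\}\,\psi_{2^{-l}}.$$

Let $p$ be the largest integer smaller than $s$. Since $\psi$ is constant near zero, only boundedly many terms contribute to a derivative at any $x$, and they all have $2^{-l}\asymp|x-t|$. The derivatives of order $p+1$ are thus bounded by $CA|x-t|^{s-p-1}$. Integrating this bound controls the Hölder seminorms, and the lower derivatives are bounded by geometric series. Hence $\|u\|_s,\|g\|_s,\|\phi\|_s\le CA$.

There are $\binom{L_0-jl_*+j}{j}\ge(w/2)^j$ sequences of $j$ integers that are at least $l_*$ and have sum at most $L_0$. By (A.11) and (A.12),

$$|E\phi(t)|\ge A2^{-Ls}(Aw/4)^j. \tag{A.14}$$

To bound $T$, let $\pi(l_0,\dots,l_k)$ denote (A.11) with $p_0=L-l_0$ and $p_a=l_a$. Schur's test, applied as before to the $\psi_{2^{-l}}$, and the inequality $\pi^2\le\pi$ give

$$\|E(g\otimes u^{\otimes k})\|^2\le C^{k+1}\sum_{l_0,\dots,l_k}\pi(l_0,\dots,l_k)\,2^{-(2s+1)(l_0+\dots+l_k)}.$$

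Only $k=j+2i$ with $i\ge0$ contributes. Fix a sign vector in (A.11). It has $i$ minus signs; let $P$ be the sum of their levels. Then $l_0$ is determined by the other levels, and the total level is $L+2P$. The $j+i$ levels with plus signs sum to at most $L_0+P$. The number of choices for them is at most

$$e^{(L_0+P)/w}\Big(\sum_{l\ge1}e^{-l/w}\Big)^{j+i}\le e^j2^Pw^{j+i}.$$

Summing over the minus levels and averaging over sign vectors gives

$$\|E(g\otimes u^{\otimes k})\|^2\le C^{k+1}2^{-(2s+1)L}e^jw^{j+i}2^{(1-l_*)i}.$$

Since $\binom{n-1}k\le(en/j)^k$, it follows that

$$T\le n2^{-(2s+1)L}\Big(\frac{Cnw}j\Big)^j\sum_{i\ge0}\Big\{C\Big(\frac nj\Big)^2w2^{-l_*}\Big\}^i\le n2^{-(2s+1)L}\Big(\frac{C_1nw}j\Big)^j.$$

The last step uses (A.13) with $c_1$ small, and $C_1\ge1$ does not depend on $c_1$. Let $L$ be the least integer that makes the right side at most $1/(2m)$. Then $2^L\ge m^{1/(2s+1)}$, so indeed $L\ge2L_0$.

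By (A.13), $n\int u^2\le Cn2^{-l_*}\le j$, so $\int\prod f^2\le e^j\le m$. Also $S\le Cn2^{-sL}\le Cnm^{-s/(2s+1)}$. Taking $k_0\ge3(2s+1)/s$ gives $T'=o(1/m)$.

Finally, (A.14) and the minimality of $L$ give

$$|E\phi(t)|^{2s+1}\ge c(mn)^{-s}\Big(\frac{c_2L_0^{s+1}}{jn^s}\Big)^j,$$

with $c_2$ independent of $c_1$. For $c_1\le c_2/e$, the last factor is at least $e^j$. Lemma A.4 and (A.10) prove (ii).

*Part (iv).* Fix $a$ so small that $\psi_1=1$ on the support of $\psi_a$. Take $f_i=1+A\cos(\omega)\psi_1$ and $\varphi_i=A\zeta\psi_a$. Here $\zeta\in\{-1,1\}$, and under the two hypotheses

$$E(\zeta\mid\omega)=\pm\frac{\cos(n\omega)}{2(1+A\cos\omega)}.$$

If no visit falls in the support of $\psi_a$, the responses do not involve $\zeta$, and the two data densities agree. Otherwise one factor of $\prod_jf_i(t_{ij})$ equals $1+A\cos\omega$ and cancels the denominator. The remaining factors form a trigonometric polynomial of degree at most $n-1$, which is orthogonal to $\cos(n\omega)$. So the densities agree in this case too.

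The two hypotheses thus give the same law of the data. By (A.12), their values of $\eta(t)$ differ by at least $A(A/2)^n$. ∎

**Proof of Corollary 4.3** For (i), the maximum in (4.1) is attained at $q\le1$ when $n\ge m^{\nu_1}$. Only boundedly many $q$ matter for $n\ge m^{\nu_1/2}$, so changing $n$ by a constant factor changes the maximum by a constant factor. This proves sufficiency.

For necessity, fix a small $\nu>0$ and suppose that $n/m^{\nu_1}\to0$ along a subsequence. Where $n\ge m^\nu$, the ratio of term 2 to term 1 is a positive power of $m^{\nu_1}/n$, and so it diverges. Where $n<m^\nu$, monotonicity in $n$ gives $R\ge cm^{-2s(1+2\nu)/(2s+D_2)}$. Since $D_2>1$, this is of larger order than $R_0$ when $\nu$ is small.

Part (ii) follows directly from Theorem 4.2(ii) when $n\ge C_0\log m$. For smaller $n$, monotonicity gives $R\ge m^{-2s/(2s+1)+c}$ for large $m$. Part (iii) follows from Theorem 4.2(iii) and (iv). ∎
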